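# Exponentially Small Derivatives in Barren Plateaus Can Be Estimated in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a barren plateau, the gradient, the Hessian and the higher derivatives of a quantum neural network are exponentially small in the number of qubits $n$. This is usually taken to mean that estimating them is exponentially hard. We show that the inference fails in standard models of the depth-induced, noise-induced and cost-induced plateaus. For all-to-all random circuits with a local cost, we estimate the cost, gradient and Hessian to inverse-polynomial *relative* error in polynomial time, from polynomially many single-qubit measurements of the input. The input may be any unknown state with one non-negligible local expectation value. The result holds without noise up to depth $cn$, and at every polynomial depth once the noise rate exceeds a constant times $1/n$. In the remaining cases there is an additional error $\mathrm{poly}(n)2^{-n/2}$, and we show that an error at this scale is unavoidable. We also give an efficient relative-error estimator for shallow one-dimensional circuits with a global cost. The main tool is a small-ball inequality whose exponent does not depend on the degree or on the number of variables.

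## I. Introduction

A quantum neural network (QNN) is a parameterized circuit trained by minimizing a cost $C(\theta)$. A quantum computer supplies estimates of the cost and its derivatives, and a classical optimizer turns them into parameter updates.

The best-known obstacle to this scheme is the barren plateau, in which the gradient at a random point is exponentially small in the number of qubits. Three standard causes are circuit depth [1], global observables [2] and noise [3].

Huembeli and Dauphin [4] proposed to leave a plateau by dividing the gradient by the largest eigenvalue of the Hessian. Cerezo and Coles [5] proved that the Hessian and the higher derivatives are exponentially small too, and concluded that estimating them is exponentially hard. Later work extended this conclusion to gradient-free methods [6] and to general finite-precision queries [7], and refined the shot counts for Hessians [8]. These arguments concern procedures that sample or query the output of the circuit. They leave open whether the derivatives themselves are hard to obtain.

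Here we show that in standard models of all three plateaus they are not. Theorem 1 treats deep circuits, with or without noise, and Theorem 2 treats shallow circuits with a global cost. Each estimates the exponentially small cost to relative error with polynomial resources. Corollary 1 transfers this to derivatives. The estimators measure the input state rather than the output, and the exponentially small factor is computed classically.

For deep circuits we use truncated Pauli propagation [9–11]. Combining it with measurements of the input is also an established idea [10, 12]. The known guarantees, however, are additive. In Ref. [10], discarding Pauli strings of weight above $k$ gives mean-square error $(2/3)^{k+1}$. Inside a plateau this beats the estimate zero only when $k$ is proportional to $n$, which takes exponential time. We show that a constant cutoff in all but logarithmically many layers gives small relative error for almost every circuit. To our knowledge, this is the first polynomial-time multiplicative approximation of local expectation values of noiseless random circuits at linear depth.

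The physical picture, that decaying correlators can be carried by thin operator trajectories, is due to Nahum, Roy, Vijay and Zhou [13]. Napp [14] showed that a landscape keeps flattening until linear depth. Fefferman, Ghosh and Zhan [15] proved that a signal typically loses only a constant factor per gate, and we use their inequality. The remaining difficulty is cancellation. A typical cost can be far below its root mean square, so second moments alone do not control relative error. Lemma 2 handles this and may be of independent use.

## II. Preliminaries

We first fix the model and state two anticoncentration tools.

### A. Cost function

We consider costs

$$C(\theta)=\mathrm{Tr}[O\,\mathcal V_\theta(\rho)] \tag{1}$$

on an even number $n$ of qubits. The circuit $\mathcal V_\theta$ has $L$ layers of independent Haar-random two-qubit gates. Between the layers are polynomially many trainable rotations $e^{-i\theta_i\sigma_i/2}$, where $\sigma_i$ is a single-qubit Pauli operator. The circuit ends with trainable $Z$, $X$, $Z$ rotations on every qubit. The angles are independent and uniform. Each rotation can be absorbed into the nearest gate on its wire, which remains Haar-random.

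An estimator receives classical descriptions of $O$ and of the circuit, together with copies of $\rho$. It is *efficient* if it uses $\mathrm{poly}(n)$ arithmetic operations and $\mathrm{poly}(n)$ copies, each measured qubit by qubit in Pauli bases. Probabilities are over the circuit and the measurement outcomes.

Throughout, $\nu$ is an arbitrary fixed positive integer and $n$ is sufficiently large. The letter $K$ denotes a constant that depends only on $\nu$ and may change from line to line. An event is *likely* if it fails with probability $O(n^{-3\nu})$.

### B. Parameter shift rule

Write $D^\alpha C=\partial_{\alpha_1}\cdots\partial_{\alpha_{|\alpha|}}C$. Iterating the parameter shift rule gives [5]

$$D^\alpha C(\theta)=\sum_j c_j\,C(\theta^{(j)}),\qquad \sum_j|c_j|\le1. \tag{2}$$

There are at most $2^{|\alpha|}$ points $\theta^{(j)}$, each obtained by a fixed shift of the differentiated angles. We also have $\partial_i^3C=-\partial_iC$.

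### C. Barren plateaus

A cost has a barren plateau if $\mathbb E(\partial_iC)^2$ is exponentially small in $n$. By (2), this holds at every order whenever $\mathbb E\,C^2$ is exponentially small. An estimate with inverse-polynomial additive error is then uninformative, so we ask for small relative error.

### D. Anticoncentration

**Lemma 1.** *There are absolute constants $\beta\in(0,1]$ and $K_0\ge1$ with the following property. Let $F\ge0$ be a function of $g$ independent Haar-random gates in $U(4)$, with $\mathbb EF>0$. Suppose $F$ is a polynomial of degree at most four in the entries of each gate and their conjugates. Then*

$$\mathbb E F^{-\beta}\le K_0^{\,g}\,(\mathbb EF)^{-\beta}.$$

*Proof.* For $g=1$, Ref. [15] gives $\Pr[F^2\le\tau\,\mathbb EF^2]\le c_1\tau^{c_2}$ for all $\tau>0$, with absolute constants $c_1,c_2>0$. Integrating this bound and using $(\mathbb EF)^2\le\mathbb EF^2$ proves the claim. For general $g$, apply this case to $\mathbb E[F\mid U_1,\dots,U_j]$ as a function of $U_j$, for $j=g,\dots,1$. ∎

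In Carbery–Wright inequalities [16], the exponent deteriorates with the degree. The next lemma replaces the degree by a parameter $h$ that measures the decay of the coefficients. For a frequency $\omega\in\{0,\pm1\}^N$, let $|\omega|$ be its number of nonzero entries.

**Lemma 2.** *Let $f(\varphi)=\sum_\omega \hat f_\omega e^{i\omega\cdot\varphi}$, where $\omega\in\{0,\pm1\}^N$ and $|\omega|\le d$. Suppose that, for some $h\ge1$,*

$$\max_\omega|\hat f_\omega|\ge1,\qquad \sum_\omega\Lambda^{2|\omega|}|\hat f_\omega|^2\le\Lambda^{2h}.$$

*If $\Lambda$ is sufficiently large in terms of $d$ and $h$, then for uniform $\varphi$,*

$$\Pr\big[|f(\varphi)|\le\Lambda^{-28h^2}\big]\le\Lambda^{-h}.$$

The proof, in Appendix A, restricts $f$ to a random circle. It is similar in spirit to the dimension-free Remez inequalities of Ref. [17].

## III. Deep and noisy circuits

In this section we make three assumptions.

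- **(A1)** The gates of each layer act on an independent, uniformly random perfect matching of the qubits, and $(\ln n)^2\le L\le n^\nu$. After each layer, every qubit undergoes depolarizing noise that multiplies $X$, $Y$ and $Z$ by $1-p$, where $0\le p\le1/2$.
- **(A2)** The observable $O=\sum_Po_PP$ is a real combination of Pauli strings of weight between $1$ and $\nu$, normalized by $\sum_Po_P^2=1$.
- **(A3)** Some Pauli string $P$ of weight between $1$ and $\nu$ has $|\mathrm{Tr}\,\rho P|\ge n^{-\nu}$. The state is otherwise arbitrary.

**Theorem 1.** *Under (A1)–(A3), there is an efficient estimator $\hat C$ such that, with probability at least $1-n^{-\nu}$,*

$$|\hat C-C|\le n^{-\nu}|C|+n^K2^{-n/2}. \tag{3}$$

*There is an absolute constant $c>0$ such that the second term can be omitted if $L\le cn$ or $p\ge1/(cn)$.*

### A. Pauli paths

Identify an operator with its vector of Pauli coefficients, and use the Euclidean norm. Write $|P|$ for the weight of a string, and $v_S$ for the part of $v$ on strings whose support is exactly $S$.

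Number the layers backward from the measurement. The Heisenberg action $M_t$ of layer $t$ multiplies each $P$ by $(1-p)^{|P|}$ and then conjugates by the gates. Put $b_L=(\mathrm{Tr}\,\rho P)_P$ and $b_{t-1}=M_t^{\mathsf T}b_t$, so that $C=\langle b_0,O\rangle$.

A path $\gamma=(P_s,\dots,P_u)$ has amplitude $M(\gamma)=\prod_{r=s+1}^u(M_r)_{P_r,P_{r-1}}$. By Schur orthogonality, distinct paths have uncorrelated amplitudes. Moreover, $\mathbb E M(\gamma)^2$ is the probability of $\gamma$ under the following standard Markov chain [18]. From $P$, the chain survives with probability $(1-p)^{2|P|}$. It then draws a matching and replaces every non-identity pair by a uniform choice among the 15 non-identity pairs.

Thus, for fixed vectors $v,v'$ and any set $\mathcal P$ of paths,

$$\mathbb E\Big(\sum_{\gamma\in\mathcal P}v_{P_s}M(\gamma)v'_{P_u}\Big)^2=\sum_Pv_P^2\;\mathbb E_P\big[\mathbf 1_{\mathcal P}\,(v'_{P_u})^2\big]. \tag{4}$$

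Here $\mathbb E_P$ refers to the chain started at $P$, and killed runs contribute zero.

Define

$$\lambda=\ln80+\frac{\ln K_0}{\beta},\qquad k_0=\max\{\nu,\lceil400(\lambda+1)\rceil\},\qquad x_*=\frac{3n+1}4 .$$

A weight $x$ is *thin* if $1\le x\le k_0$, and *saturated* if $|x-x_*|\le\sqrt{k_0n}$. We use the same words for strings and supports. Let

$$Z(x)=\exp\Big(-\frac{x(2x_*-x)}{20n}\Big),\qquad I(x)=\frac{x(x-x_*)^2}{25n^2}.$$

**Lemma 3.** *Start the chain at a string of weight $x\ge1$, and let $x_j=|P_j|$.*

*(a) $\mathbb EZ(x_1)\le(1-p)^{2x}e^{x/n-I(x)}Z(x)$.*

*(b) If $x$ is bounded by a constant and $j=\lceil\ln n\rceil$, then $\mathbb EZ(x_j)\le2n^{-x/50}$.*

*(c) For every $j$, the runs that are saturated at some step contribute at most $n(3n)^x2^{-n}$ to $\mathbb E(\mathrm{Tr}\,\rho P_j)^2$.*

The proof is in Appendix B. We have $I(x)\ge x/400$ for $x\le n/2$, and $I(x)\ge k_0/50$ for unsaturated $x>n/2$. By (a), one step therefore multiplies the expectation of $Z$ by at most

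$$\begin{cases}e&\text{from any weight},\\ e^{-1/800}&\text{from an unsaturated weight},\\ e^{-\lambda}&\text{from a weight that is neither thin nor saturated},\\ e^{-\lambda}&\text{from a saturated weight, if }p\ge(\lambda+1)/n.\end{cases} \tag{5}$$

After any step, the string is uniform given its support $S$. The purity of the reduced state on $S$ is at most one, so

$$3^{-|S|}\|b_{L,S}\|^2\le(2/3)^{|S|}\le e^{-|S|/10}\le Z(|S|)\le1. \tag{6}$$

Equations (4)–(6) and Lemma 3(c) give

$$\mathbb E\,C^2\le e^{-L/800}+n^K2^{-n}.$$

Hence these circuits have a barren plateau whenever $L=\Omega(n)$, including the noiseless circuits of depth $cn$.

### B. The estimator

Let $R=\lceil(4\nu+3)\log_2n\rceil$ and $T=L-2R$. We will choose a constant cutoff $k\ge k_0$ and a budget $W=O(\log n)$.

1. Set $a_0=\hat a_0=O$. For $t=1,\dots,T$, compute $a_t=M_t\hat a_{t-1}$. Obtain $\hat a_t$ by deleting the strings of weight above $k$.
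2. From each string of $\hat a_T$, list the paths $\gamma=(P_T,\dots,P_L)$ that the matchings allow and that satisfy $|P_T|+\dots+|P_{L-1}|\le W$.
3. Estimate $\mathrm{Tr}\,\rho P_L$ for each listed path. Return $\sum_\gamma(\hat a_T)_{P_T}M(\gamma)\,\mathrm{Tr}\,\rho P_L$ with these estimates inserted.

Step 1 involves $n^{O(k)}$ strings. A string $P$ has at most $15^{|P|}$ successors, so Step 2 lists at most $15^W$ paths of each length per string. Both steps take polynomial time.

Until we choose $k$, every exponent $K$ is **independent of $k$**. Factors that depend only on $k$ are bounded by $n$.

### C. Thin strings dominate

We first show that the thin parts of $a_t$ and $b_t$ cannot decay too quickly.

**Proposition 1.** *It is likely that the following bounds hold for all thin $S,S'$ and all times $s\le t$ with $t-s\ge2R$ or $S=S'$:*

$$\|a_{t,S'}\|^2\ge n^{-K}e^{-\lambda(t-s)}\|a_{s,S}\|^2\quad(t\le T),$$

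$$\|b_{s,S}\|^2\ge n^{-K}e^{-\lambda(t-s)}\|b_{t,S'}\|^2 .$$

*Proof.* A *world line* is a sequence of qubits that, in each layer, stays in place or moves to its partner. We claim that any two qubits are likely to be joined by a world line in every window of $R$ layers.

Averaging a mean-zero vector in $\mathbb R^n$ over the pairs of a random matching at least halves its expected squared norm. The product of $R$ averaging matrices therefore has expected squared Frobenius distance at most $n2^{-R}$ from the matrix with all entries $1/n$. It has a zero entry with probability at most $n^32^{-R}$. A union bound over the windows proves the claim. Fix matchings for which it holds.

Call a sequence of supports *legal* if $S_{r-1}$ and $S_r$ meet the same gates of layer $r$, for every $r$. Unions of world lines are legal, and so are constant sequences.

If $t-s\ge2R$, route all of $S$ to one qubit in the first $R$ layers, stay there, and spread to $S'$ in the last $R$ layers. Otherwise use the constant sequence. In both cases we obtain a legal sequence of thin supports from $S$ to $S'$ that meets at most $t-s+2k_0R$ gates.

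Suppose step $r$ meets $g$ gates. Given the earlier layers, $\|a_{r,S_r}\|^2$ depends only on those gates, because every other gate preserves both the identity and the traceless operators. Each of the $g$ gates produces the required support with probability at least $1/5$, and the noise costs at most $16^{-g}$. The conditional mean is thus at least $80^{-g}\|a_{r-1,S_{r-1}}\|^2$. Lemma 1 gives

$$\mathbb E\bigg[\bigg(\frac{\|a_{r,S_r}\|^2}{\|a_{r-1,S_{r-1}}\|^2}\bigg)^{-\beta}\,\bigg|\,\text{earlier layers}\bigg]\le e^{\beta\lambda g}.$$

We may assume $a_{s,S}\ne0$. Multiply these bounds, apply Markov's inequality, and take a union bound over the at most $n^K$ choices of $(s,t,S,S')$. Since $e^{2\lambda k_0R}\le n^K$, the first bound follows. The second follows in the same way from the transposed layers. ∎

Set $c=\ln2/(2\lambda)$. Let $\Phi=0$ if $L\le cn$ or $p\ge1/(cn)$, and let $\Phi=n^{2k}2^{-n/2}$ otherwise.

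**Proposition 2.** *Fix $1\le t\le T$. Put $w_S=\|a_{t,S}\|\,\|b_{t,S}\|$ and $w=\max_{S\text{ thin}}w_S$. It is likely that*

$$w^2\ge n^{-K}e^{-\lambda(L-t)}\|a_t\|^2, \tag{7}$$

$$\sum_Sn^{|S|/50}w_S^2\le n^K(w^2+\Phi^2). \tag{8}$$

*Proof.* Let $A_s$ and $B_u$ be the squared norms of the thin parts of $a_s$ and $b_u$, except that we set $B_L=1$. With $t'=\max\{0,t-2R\}$, define

$$A=\max_{0\le s\le t'}e^{-\lambda(t-s)}A_s,\qquad B=\max_{t+2R\le u\le L}e^{-\lambda(u-t)}B_u .$$

Then $A\ge e^{-\lambda t}$ and $B\ge e^{-\lambda(L-t)}$.

Let $S_0$ maximize $\|O_S\|$. Proposition 1 gives $\|a_{t,S_0}\|^2\ge n^{-K}A$ and $\|b_{t,S_0}\|^2\ge n^{-K}B$, where the term $u=L$ uses (A3). Hence

$$w^2\ge n^{-K}AB. \tag{9}$$

Next we bound $a_t$ from above. Split its paths according to the last time $s\le t'$ at which they are thin, so that $a_t=\sum_sa^{(s)}$. These paths have weight at most $2k$ and are never saturated. All but at most $2R+1$ of their steps after time $s$ start at a weight that is not thin. By (4)–(6),

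$$\mathbb E\big[\|a^{(s)}\|^2\,\big|\,\text{layers}\le s\big]\le n^Ke^{-\lambda(t-s)}A_s .$$

Apply Markov's inequality conditionally for each $s$. It is then likely that

$$\|a_t\|^2\le n^KA. \tag{10}$$

Together with (9), this proves (7).

For $b_t$, stop each path at the first time $u\ge t+2R$ at which it is thin or saturated, or else at $u=L$. If $p\ge1/(cn)$, do not stop at saturation; the last case of (5) applies, since $1/c\ge\lambda+1$. Write $b_t=b^{\rm sat}+\sum_ub^{(u)}$, where $b^{\rm sat}$ collects the paths stopped by saturation.

Let $1\le|P|\le2k$. By Lemma 3(b) and (5), the expectation of $Z$ after $2R$ steps from $P$ is at most $n^{K-|P|/50}$. Each further step before stopping contributes a factor $e^{-\lambda}$. At a thin endpoint with $u<L$, we have $(b_u)_{P_u}^2\le e^{k_0/10}Z(|P_u|)B_u$. At $u=L$ we use (6). Therefore

$$\mathbb E\big[(b^{(u)}_P)^2\,\big|\,\text{layers}>u\big]\le n^{K-|P|/50}e^{-\lambda(u-t)}B_u .$$

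Lemma 3(c) gives $\mathbb E(b^{\rm sat}_P)^2\le n(3n)^{2k}2^{-n}$.

The vector $a_t$ is independent of the layers after $t$ and has norm at most one. Multiply the last two bounds by $n^{|S|/50}\|a_{t,S}\|^2$, where $S$ is the support of $P$, and sum over $P$. Markov's inequality for each $u$, and for $b^{\rm sat}$, makes it likely that

$$\sum_Sn^{|S|/50}w_S^2\le n^K\big(\|a_t\|^2B+n^{4k}2^{-n}\big).$$

By (9) and (10), the first term is at most $n^Kw^2$. The second is absent if $p\ge1/(cn)$. If $L\le cn$, then $AB\ge e^{-\lambda L}\ge2^{-n/2}$, so the second term is also at most $n^Kw^2$. ∎

### D. Proof of Theorem 1

Let $f_t=\langle b_t,\hat a_t\rangle$. Then $f_0=C$ and

$$f_{t-1}-f_t=\sum_{|S|>k}\langle b_{t,S},a_{t,S}\rangle .$$

We show that for each $1\le t\le T$ it is likely that

$$|f_{t-1}-f_t|\le n^{K-k/100}(w+\Phi),\qquad w\le n^K(|f_t|+\Phi). \tag{11}$$

Let $G(\varphi)$ act by $Z$, $X$, $Z$ rotations on every qubit, with $3n$ fresh uniform angles. It can be absorbed into layer $t$, so $(G(\varphi)a_t,b_t)$ has the same law as $(a_t,b_t)$. It also preserves every $w_S$. We may therefore fix vectors satisfying (8) and use only the randomness of $\varphi$.

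The functions $F_S(\varphi)=\langle b_{t,S},G(\varphi)a_{t,S}\rangle$ have three properties.

- Each has at most $27^{|S|}$ frequencies, all in $\{0,\pm1\}^{3n}$ and with $|\omega|\le3|S|$.
- Different $S$ have disjoint sets of frequencies. Indeed, averaging over the three angles of a qubit annihilates $X$, $Y$ and $Z$ on it, so every frequency of $F_S$ involves exactly the qubits of $S$.
- We have $3^{-|S|/2}w_S\le\sup|F_S|\le w_S$. The lower bound holds because $G$ ranges over $SO(3)^S$, where the Haar mean of $F_S^2$ is $3^{-|S|}w_S^2$.

By orthogonality and (8), the mean square of $\sum_{|S|>k}F_S$ is at most $n^{K-k/50}(w^2+\Phi^2)$. Markov's inequality gives the first bound in (11).

The second bound is trivial if $w\le\Phi$. Otherwise consider

$$f=\frac{47^{k_0}}{w}\sum_{|S|\le k}F_S .$$

Since $27\sqrt3<47$, this function has a Fourier coefficient of modulus at least one. By (8), it satisfies Lemma 2 with $\Lambda=n^{1/300}$, $d=3k$, and some $h\ge900\nu$ that is independent of $k$. That lemma gives the second bound in (11).

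Now choose $k$ so large that (11) implies $|f_{t-1}-f_t|\le n^{-3\nu}(|f_t|+\Phi)$. This is possible because $K$ does not depend on $k$. There are at most $n^\nu$ steps, so with probability $1-O(n^{-2\nu})$,

$$|f_T-C|=O(n^{-2\nu})(|C|+\Phi). \tag{12}$$

Since $L-T=O(\log n)$, equations (7) and (11) at $t=T$ also give

$$\|\hat a_T\|\le n^K(|C|+\Phi). \tag{13}$$

Thus the truncated observable is itself exponentially small, at the same scale as the cost.

Consider next the paths omitted in Step 2. Each has $\sum_{r=T}^{L-1}I(x_r)\ge W/400$. This follows from $I(x)\ge x/400$ if all its weights are at most $n/2$. Otherwise, since the weight at most doubles in a step, the path visits $(n/4,n/2]$, where $I\ge n/1600$.

By Lemma 3(a), the process $Z(x_j)\exp\sum_{r=T}^{j-1}(I(x_r)-1)$ is a supermartingale. Equations (4) and (6) then bound the conditional mean square of the omitted sum by

$$e^{2R-W/400}\|\hat a_T\|^2 .$$

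Take $W$ to be a sufficiently large multiple of $\log n$. By (13) and Markov's inequality, the omitted sum is likely to be at most $n^{-2\nu}(|C|+\Phi)$.

Finally, Step 3 has polynomially many terms, each with a coefficient of modulus at most $\|\hat a_T\|$. By (13), estimating each $\mathrm{Tr}\,\rho P_L$ to a suitable inverse-polynomial additive error adds at most $n^{-2\nu}(|C|+\Phi)$. This takes polynomially many copies. Adding the three errors proves the theorem. ∎

If $\rho$ is a known product state, no measurements are needed and the algorithm is purely classical.

### E. The additive term

The second term in (3) reflects a real obstruction.

**Proposition 3.** *Assume (A1) and (A2) with $p=0$. Let $\rho=|0\rangle\langle0|\otimes|\chi\rangle\langle\chi|$, where $\chi$ is a Haar-random state of $n-1$ qubits. Every estimator using $N\le2^{n/3}$ copies, with arbitrary joint measurements and unlimited time, has root-mean-square error at least $2^{-n/2-1}$.*

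*Proof.* Let $d=2^{n-1}$. Given the circuit, $C$ is a known constant plus $\langle\chi|Q|\chi\rangle$, where $Q$ is traceless and has operator norm at most $n^K$. Its variance over $\chi$ is $\mathrm{Tr}\,Q^2/(d(d+1))$.

By (4), $\mathbb E\,\mathrm{Tr}\,Q^2/d$ is the probability that $P_L$ is the identity or $Z$ on the first qubit and is nontrivial elsewhere. Conditioning on the last matching and on $P_{L-1}$ shows that this is at least $6/15$.

After any measurement of $N$ copies, the posterior mean of $|\chi\rangle\langle\chi|$ is $(\mathbb 1+N\tau)/(d+N)$ for some state $\tau$. This follows by writing the symmetrizer on $N+1$ copies in terms of that on $N$ copies. The posterior mean of $\langle\chi|Q|\chi\rangle$ therefore has modulus at most $n^KN/d$. The mean-square error is at least

$$\frac{2}{5(d+1)}-\frac{n^KN^2}{d^2}\ge2^{-n-2}.\qquad∎$$

## IV. Shallow circuits with a global cost

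We now turn to the plateau of Ref. [2]. Let $V$ be a noiseless brickwork circuit on a line, of depth at most $\nu\log n$, whose first layer pairs all qubits. Let

$$C=|\langle0^n|VU|0^n\rangle|^2,$$

where the data are prepared by an arbitrary unknown brickwork circuit $U$ of depth $\nu$. Here $\mathbb EC=2^{-n}$, so a trace-distance guarantee on the learned input does not by itself determine $C$.

**Theorem 2.** *There is an efficient estimator such that $|\hat C-C|\le n^{-\nu}C$ with probability at least $1-n^{-\nu}$.*

*Proof.* Let $\eta$ be a small inverse polynomial. Estimate the reduced state on every interval of $2\nu$ qubits to trace-norm error $\eta$. Then find a brickwork circuit $\hat U$ of depth $\nu$ whose output matches all these estimates to within $2\eta$.

Rounding $U$ shows that a solution exists on a net of gates of polynomial size. Each constraint involves a bounded number of neighboring gates, so dynamic programming along the line finds a solution in polynomial time, as in Ref. [19]. Return $\hat C=|\langle0^n|V\hat U|0^n\rangle|^2$, computed by contracting a matrix product state.

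To analyze the error, write $U^\dagger\hat U|0^n\rangle=\sum_y\phi_y|y\rangle$. Each projector $U|1\rangle\langle1|_jU^\dagger$ acts on at most $2\nu$ consecutive qubits and annihilates the true input. Each bit of $y$ therefore equals one with probability at most $3\eta$. Bits at mutual distance at least $\Delta=4\nu+1$ are independent. Hence

$$|\phi_0|^2\ge1-3n\eta,\qquad|\phi_y|^2\le(3\eta)^{|y|/\Delta}. \tag{14}$$

Let $z_y=\langle0^n|VU|y\rangle$. The state $U|y\rangle$ is obtained from $U|0^n\rangle$ by a unitary $E_y$ on at most $2\nu|y|$ qubits. Let $G$ be the tensor product of the $g\le2\nu|y|$ first-layer gates that meet these qubits, and condition on the other gates. Then

$$z_0=\mathrm{Tr}[GQ],\qquad z_y=\mathrm{Tr}[GE_yQ]$$

for some matrix $Q$. Both have conditional mean square $4^{-g}\,\mathrm{Tr}\,Q^\dagger Q$. Cauchy–Schwarz and Lemma 1 give $\mathbb E|z_y/z_0|^\beta\le K_0^{\nu|y|}$.

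Since $\beta\le1$, equation (14) now yields

$$\mathbb E\Big|\sum_{y\ne0}\phi_y\frac{z_y}{z_0}\Big|^\beta\le\Big(1+K_0^\nu(3\eta)^{\beta/(2\Delta)}\Big)^n-1 .$$

A suitable $\eta$ makes the right side smaller than any prescribed inverse polynomial. Since $\hat C/C=|\sum_y\phi_yz_y/z_0|^2$, Markov's inequality and (14) finish the proof. ∎

## V. Hessian and higher order partial derivatives

We now pass from costs to derivatives, over the same range of orders as Ref. [5].

**Corollary 1.** *Consider the setting of Theorem 2, or that of Theorem 1 with $L\le cn$ or $p\ge1/(cn)$. For every $\alpha$ with $1\le|\alpha|\le\nu\log n$, there is an efficient estimator $\hat D$ such that, with probability at least $1-n^{-\nu}$,*

$$|\hat D-D^\alpha C|\le n^{-\nu}\max_{|\alpha'|=|\alpha|}|D^{\alpha'}C| .$$

*Proof.* First we bound the shifted costs in (2). Condition on everything except the at most $|\alpha|$ gates that absorb the differentiated rotations. Then $C(\theta)^2$ and all the $C(\theta^{(j)})^2$ have the same conditional mean $\bar F$. By Markov's inequality and Lemma 1, it is likely that

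$$\max_jC(\theta^{(j)})^2\le n^K\bar F,\qquad \bar F\le n^KC(\theta)^2. \tag{15}$$

Next we show that some derivative of each order is comparable to the cost. In the setting of Theorem 1, regard $C$ as a function of the final $3n$ angles. It has mean zero and at most $n^K$ frequencies, each with $|\omega|\le3\nu$.

In the setting of Theorem 2, regard $C$ as a function of the three final angles of one qubit. It has the form $\bar C(1+e\cdot Ge')$, where $e,e'$ are unit vectors and $G\in SO(3)$ is the rotation given by these angles.

In both cases the largest nonconstant Fourier coefficient has modulus $\mu\ge n^{-K}|C(\theta)|$. Choose an angle $\theta_i$ that occurs in its frequency. Lemma 2 with $\Lambda=n$ applies to $\partial_iC/\mu$ and to $\partial_i^2C/\mu$. Since $\partial_i^3C=-\partial_iC$, it is likely that

$$|\partial_i^{\,r}C(\theta)|\ge n^{-K}|C(\theta)|\qquad\text{for all }r\ge1. \tag{16}$$

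Finally, apply the relevant theorem at each of the polynomially many shifted points, with a sufficiently large constant in place of $\nu$. Insert the estimates into (2), and use (15) and (16). ∎

For a fixed order there are polynomially many derivatives, so a union bound covers the whole tensor. In particular, the gradient and the Hessian $H$ are obtained to inverse-polynomial relative error in the Euclidean and operator norms. The same holds for the rescaled step $\nabla C/\|H\|$, which is of the type proposed in Ref. [4].

## VI. Discussion

Cerezo and Coles showed that exponential suppression passes from the gradient to the higher derivatives. We have shown that this suppression need not make them hard to estimate. Their bounds, and the lower bounds for sampling the output, remain valid. Our estimators avoid them by using the description of the gates and by measuring the input.

For noiseless all-to-all circuits, the results separate two contributions to the cost. One is carried by thin Pauli paths, decays exponentially with depth, and can be computed efficiently. The other has size about $2^{-n/2}$ and cannot in general be learned from polynomially many copies. A noise rate of order $1/n$ per qubit and layer is enough to keep the first contribution dominant at every polynomial depth.

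There are three limitations. The polynomial exponents that we obtain are large, and we have not optimized them. The guarantees hold at a random initialization and do not cover later iterates that depend on the gates, so we do not claim that an optimizer reaches a good minimum. Finally, Proposition 1 uses the fact that any two qubits are connected within logarithmically many layers. Reference [13] suggests that thin paths also dominate on lattices of dimension at least two, but we have not proved the analogue of Theorem 1 there.

## Appendix A: Proof of Lemma 2

Choose $v$ uniformly in $\{0,\pm1\}^N$, independently of $\varphi$, and put

$$g(s)=f(\varphi+sv)=\sum_{|j|\le d}g_je^{ijs}.$$

The functions $v\mapsto e^{2\pi i\omega\cdot v/3}$ are orthonormal. So for *every* $\varphi$, we have $\mathbb E_v|g(2\pi/3)|\ge1$ and $\mathbb E_v|g(2\pi/3)|^2\le\Lambda^{2h}$. The Paley–Zygmund inequality gives

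$$\Pr_v\big[\max_s|g(s)|\ge1/2\big]\ge\Lambda^{-2h}/4 .$$

Since $|\omega\cdot v|\le|\omega|$, Parseval's identity gives $\mathbb E\sum_j\Lambda^{2|j|}|g_j|^2\le\Lambda^{2h}$. Thus, except with probability $\Lambda^{-4h}$,

$$|g_j|\le\Lambda^{3h-|j|}\quad\text{for all }j. \tag{17}$$

Call $g$ *good* if it satisfies (17) and $\max|g|\ge1/2$. Both goodness and the law of $g$ are invariant under translations of $s$. Consequently

$$\tfrac14\Lambda^{-2h}\Pr[|f|\le\tau]\le\Lambda^{-4h}+\sup_{g\text{ good}}\Pr_s[|g(s)|\le\tau]. \tag{18}$$

Factor a good $g$ as a Laurent polynomial in $e^{is}$:

$$|g(s)|=m\prod_l|1-r_le^{i(s-s_l)}|,\qquad0<r_l\le1 .$$

There are at most $2d$ factors, so $m\ge4^{-d}/2$. Add Jensen's formulas on the circles of radii $\Lambda$ and $1/\Lambda$. By (17), this gives

$$2\ln m+\sum_l\ln^+(\Lambda r_l)\le2\ln\big((2d+1)\Lambda^{3h}\big).$$

For large $\Lambda$, at most $7h$ of the $r_l$ therefore exceed $1/2$. Each such factor is at least $|\sin((s-s_l)/2)|$, and every other factor is at least $1/2$. Hence

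$$\Pr_s[|g(s)|\le\tau]\le c(d,h)\,\tau^{1/(7h)}$$

for some constant $c(d,h)$. With $\tau=\Lambda^{-28h^2}$, equation (18) gives

$$\Pr[|f|\le\tau]\le4\big(1+c(d,h)\big)\Lambda^{-2h}\le\Lambda^{-h}.\qquad∎$$

## Appendix B: Proof of Lemma 3

Killing contributes the stated factor in (a) and can only decrease the other expectations. We may therefore take $p=0$.

Let $J$ be the number of matched pairs inside the current support. Then $x-J$ gates are active. Each outputs weight one with probability $2/5$ and weight two with probability $3/5$.

**(a)** Since $\mathbb EJ=x(x-1)/(2(n-1))$, the mean $\mu=\mathbb Ex_1$ satisfies

$$\mu-x_*=(1-q)(x-x_*),\qquad q=\frac{4x}{5(n-1)} .$$

Reveal the partners of the $x$ sites one at a time, and then the output weights. Two choices of a partner can be coupled by switching two edges, which changes $J$ by at most one. The resulting martingale has at most $2x$ steps, each bounded by $2$. Azuma's inequality gives $\mathbb Ee^{\xi(x_1-\mu)}\le e^{4x\xi^2}$ for real $\xi$.

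Put $\kappa=4x/(5n)$, so that $\kappa\le q\le1$. For a standard Gaussian $\zeta$, we have $e^{y^2/(20n)}=\mathbb E\,e^{y\zeta/\sqrt{10n}}$. It follows that

$$\mathbb E\exp\frac{(x_1-x_*)^2}{20n}\le\frac1{\sqrt{1-\kappa}}\exp\frac{(\mu-x_*)^2}{20n(1-\kappa)}\le e^{x/n}\exp\frac{(1-\kappa)(x-x_*)^2}{20n}.$$

This is (a), because $Z(x)$ is proportional to $e^{(x-x_*)^2/(20n)}$.

**(b)** Suppose $x\le\sqrt n$. Each revealed partner lies in the support with conditional probability at most $2x/n$. Thus $\mathbb Eu^J\le(1+2xu/n)^x$ for $u\ge1$.

Let $\psi(z)=(2z+3z^2)/5$ and $z_0=e^{-1/20}$. For $n^{-1/5}\le z\le z_0$ we have $0.4z\le\psi(z)\le0.971z$, so

$$\mathbb Ez^{x_1}=\mathbb E\,\psi(z)^{x-J}\le(0.98z)^x .$$

Also $Z(y)\le z_0^y$ for $y\le n/2$. Iterating $j=\lceil\ln n\rceil$ times, the runs whose weight stays at most $\sqrt n$ contribute at most $0.98^{jx}\le n^{-x/50}$.

Any other run has $Z\le e^{-\sqrt n/20}$ when its weight first exceeds $\sqrt n$. By (a), these runs contribute at most $e^{j-\sqrt n/20}$, which is smaller than $n^{-x/50}$ for bounded $x$.

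**(c)** First start the chain at a uniformly random string of weight $x$. Condition on the first saturated time and on the weight $y$ at that time. By symmetry, the string is then uniform among $3^y\binom ny$ possibilities. Stirling's formula shows that this number is at least $4^n/n$.

The chain is doubly stochastic, so these runs put mass at most $n4^{-n}$ on each final string. Since $\sum_P(\mathrm{Tr}\,\rho P)^2\le2^n$, they contribute at most $n2^{-n}$. There are at most $(3n)^x$ strings of weight $x$, which gives the bound for each fixed starting string. ∎
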